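\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\JO}{J_{\mathrm{OSR}}}
\newcommand{\JN}{J_{\mathrm{NSR}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Price of Stationary Requesting in Heterogeneous F-RANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fog radio access network (F-RAN), content users (CUs) send requests to enhanced remote radio heads (eRRHs), which answer from a cache or command a content provider (CP) to send a new packet. We determine how much age of information (AoI) is lost when the CUs request independently with fixed probabilities. Coverage, weights and request budgets are arbitrary. Budgets bound the long-run rates of requests and of issued commands, and every eRRH can afford at least one command per slot. Let each CU be covered by at most $\Delta$ eRRHs. As $\Delta\to\infty$, the worst-case ratio between the AoI of the best stationary policy and that of the best unrestricted policy is $(2+o(1))\ln\Delta/\ln\ln\Delta$ if the eRRHs also use fixed probabilities. It is $(1+o(1))\ln\Delta/\ln\ln\Delta$ if they may use their history and the slot index. Thus the constant-factor guarantee known for single-hop networks fails with two hops, and history at the eRRHs removes exactly half of the worst-case loss. Under full coverage the ratio is at most $6$, and with common randomness a decentralized policy is within a factor $2$ of optimal for any coverage. Finally, on every such network, one linear program gives the best AoI of both stationary classes up to a large absolute constant, and it can be rounded to a policy in expected polynomial time.
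\end{abstract}

\section{Introduction}

Caches at the edge of a radio network allow many users to share one transmission over the fronthaul. When the content changes with time, this sharing costs freshness, which is commonly measured by the age of information (AoI) \cite{KYG}. Chen, Li and Yang \cite{CLY} introduced a model of this tradeoff for fog radio access networks (F-RANs). Each content user (CU) chooses which content to request and from which enhanced remote radio head (eRRH). Each eRRH chooses between its cached packet and a new one from the content provider (CP).

In the policies of \cite{CLY}, the CUs draw their requests independently from fixed distributions. The eRRHs either use fixed probabilities as well (oblivious policies) or use their history (non-oblivious policies). The aim is a decentralized policy that keeps the CUs as fresh as possible. This raises two questions. How far are these classes from the best possible policy? How much can history at the eRRHs help? We answer both for heterogeneous networks of any size.

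Three difficulties have to be overcome.
\begin{itemize}
\item[(i)] The benchmark is an arbitrary policy, whose optimal form is unknown.
\item[(ii)] A CU benefits from a command only if it later visits the eRRH that issued it. A stationary CU therefore needs the commands to be concentrated on a few eRRHs, and different CUs need different degrees of concentration.
\item[(iii)] An eRRH sees the current requests before it acts, so it can time its commands to serve several CUs at once.
\end{itemize}

\subsection{Related Work}

\subsubsection{Guarantees for Stationary Randomized Policies}
In single-hop networks with a central scheduler, stationary randomized policies are within a factor $2$ of optimal \cite{Kadota,Talak}. Constant factors are also known for a two-hop network with one base station \cite{Zhao} and for networks with several access points \cite{RNT}. Tripathi, Talak and Modiano \cite{TTM} showed that on a line these policies can lose a factor proportional to the number of hops. In an F-RAN every route has two hops, and the loss found here comes from the independence of the nodes' decisions.

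\subsubsection{Freshness in Cache Networks}
Refresh rates have been optimized for one cache \cite{Yates} and for caches in series \cite{BU}. Kaswan, Bastopcu and Ulukus \cite{KBU} considered one user with parallel caches and Poisson updates, and showed that concentrating a file on one route improves its freshness. Our lower bound comes from the fact that no single degree of concentration suits all users.

\subsubsection{Requesting in F-RANs}
The closest work is \cite{CLY}. It optimizes within the two stationary classes for two CUs, two eRRHs and two CPs, and it treats oblivious policies in larger homogeneous networks. It makes no comparison with unrestricted policies, and it names dynamic rates and heterogeneous networks as its two open directions. Zhuang, Yang and Chen \cite{ZYC} study adaptive requesting with fixed command probabilities, through the regret of a bandit reformulation. We use the model of \cite{CLY} but none of its theorems.

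\subsection{Contributions}

We allow arbitrary coverage sets, weights and request budgets. Throughout, budgets apply to the long-run rates of requests and issued commands, and each eRRH has a budget of at least one command per slot. Let $\Delta$ bound the number of eRRHs that cover a CU.

The main result is the asymptotically exact worst-case price of stationarity (Theorem~\ref{thm:main}). It is $(2+o(1))\ln\Delta/\ln\ln\Delta$ for oblivious policies. It is $(1+o(1))\ln\Delta/\ln\ln\Delta$ when the eRRHs may use their whole history and the slot index. The upper bounds do not depend on the numbers of CUs, eRRHs and CPs. We also give the bound $2+4\ln(1+\Delta)$ for every $\Delta$, and the bound $6$ when every eRRH covers every CU (Theorem~\ref{thm:explicit}).

The unbounded loss disappears with dynamic rates. A convex program gives the unrestricted optimum within a factor $2$, and a decentralized policy with common randomness achieves this factor (Theorem~\ref{thm:dynamic}).

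We then solve the two stationary optimization problems on each individual network, up to an absolute constant (Theorem~\ref{thm:lp}). In particular, history at the eRRHs never gains more than a constant factor. The constant in this theorem is very large, and we have not tried to reduce it.

Two of our tools are borrowed. The random ranks in Lemma~\ref{lem:backup} come from weighted sampling \cite{Cohen,DLT}. The proof of Theorem~\ref{thm:lp} uses filtering \cite{LV} and randomized rounding \cite{RT}, applied to a program resembling those used for data placement \cite{BRS}.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:dynamic}, \ref{sec:price} and~\ref{sec:lp} treat dynamic rates, the price of stationarity and the linear program. Section~\ref{sec:end} concludes, and the longer proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $M$ CUs, $N$ eRRHs and $K$ CPs, and slots are indexed by $t=0,1,\dots$. CU $m$ is covered by a nonempty set $\cN_m\subseteq[N]$ with $|\cN_m|\le\Delta$. Let $\beta_{mk}^{(n)}(t)\in\{0,1\}$ indicate that CU $m$ requests CP $k$ from eRRH $n\in\cN_m$ in slot $t$. As in \cite{CLY}, we require $\sum_n\beta_{mk}^{(n)}(t)\le1$. Let $\gamma_{nk}(t)\in\{0,1\}$ indicate that eRRH $n$ commands CP $k$. A command is allowed only if the eRRH has a request for that CP in the same slot. The budgets are
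\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{k,n}\E[\beta_{mk}^{(n)}(t)]\le B_m,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{k}\E[\gamma_{nk}(t)]\le R_n,
\end{equation}
where $B_m>0$ and $R_n\ge1$. A \emph{policy} is any random process of requests and commands that obeys these rules. It may be centralized and may depend on the whole history.

\subsection{Age of Information}

A packet commanded in slot $s$ has timestamp $s$, and initially all nodes hold packets with timestamp $-1$. A request in slot $t$ returns the newest packet of the eRRH, including one commanded in slot $t$. The age $h_{mk}(t)$ is $t$ minus the largest timestamp of CP $k$ that CU $m$ holds before slot $t$. This is the age process of \cite{CLY}.

Given weights $w_{mk}\ge0$, not all zero, the cost of a policy $\pi$ is
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{m,k}w_{mk}\E[h_{mk}(t)].
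\]
A pair $(m,k)$ with $w_{mk}>0$ is a \emph{demand}. Its \emph{average age} is the upper limit of the time average of $\E[h_{mk}(t)]$.

\subsection{Stationary Randomized Policies}

Requests are \emph{stationary} if they are drawn independently over $m$, $k$ and $t$, with fixed probabilities $b_{mk}^{(n)}=\Pr(\beta_{mk}^{(n)}(t)=1)$. Then eRRH $n$ has a request for CP $k$ with probability $\zeta_{nk}=1-\prod_m(1-b_{mk}^{(n)})$.

\begin{definition}
An oblivious stationary randomized (OSR) policy has stationary requests. Whenever eRRH $n$ has a request for CP $k$, it commands with a fixed probability $r_{nk}$, using an independent coin.
\end{definition}

\begin{definition}
A non-oblivious stationary randomized (NSR) policy has stationary requests. Each eRRH decides by an arbitrary function of the slot index, the requests it has received up to and including the current slot, and private randomness independent of all requests.
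\end{definition}

These classes contain the corresponding classes of \cite{CLY}, whose non-oblivious eRRHs rank the CPs by age.

\begin{remark}\label{rem:accounting}
The feasible region in \cite{CLY} imposes $\sum_kr_{nk}\le R_n$, so it also charges CPs that nobody requests. Under that rule, OSR policies lose a factor of at least $K$ already for $M=N=B_1=R_1=1$ and equal weights. Indeed, their mean age is $\frac1K\sum_k1/(b_{1k}^{(1)}r_{1k})\ge K^2$, whereas round robin gives $(K+1)/2$. Constraint \eqref{eq:budget} charges only issued commands and removes this effect. Our upper bounds use this accounting, and the lower bounds of Section~\ref{sec:price} hold under both.
\end{remark}

\subsection{Optimization Problems}

Let $J^*\le\JN\le\JO$ be the infima of $J$ over all policies, NSR policies and OSR policies. We compare these three numbers.

For a policy $\pi$ of finite cost, fix a sequence of horizons $T\to\infty$ along which the time averages of
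\[
\E[h_{mk}(t)]\ \text{(for demands)},\qquad \E[\gamma_{nk}(t)],\qquad \sum_n\E[\beta_{mk}^{(n)}(t)],\qquad \E[\beta_{mk}^{(n)}(t)\gamma_{nk}(t)]
\]
all converge. Call the limits $H_{mk}$, $u_{nk}$, $x_{mk}$ and $y_{mk}^{(n)}$, and put $U_{mk}=\sum_{n\in\cN_m}u_{nk}$. Then
\begin{equation}\label{eq:limits}
H_{mk}\ge1,\qquad\sum_{m,k}w_{mk}H_{mk}\le J(\pi),\qquad\sum_ku_{nk}\le R_n,\qquad\sum_kx_{mk}\le B_m .
\end{equation}

\section{Policies with Dynamic Rates}\label{sec:dynamic}

\begin{lemma}\label{lem:rate}
Every demand satisfies $H_{mk}\ge\frac12+\frac{1}{2\min\{x_{mk},U_{mk}\}}$.
\end{lemma}
\begin{proof}
Let $\cE\subseteq[0,T)$ be either the set of slots in which CU $m$ requests CP $k$, or the set in which some eRRH of $\cN_m$ commands it. In both cases $h_{mk}(t)$ is at least the distance from $t$ to the last earlier point of $\cE\cup\{-1\}$. So $[0,T)$ splits into at most $|\cE|+1$ runs, on each of which the age is at least $1,2,3,\dots$. By convexity,
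\[
\sum_{t<T}h_{mk}(t)\ge\frac{T^2}{2(|\cE|+1)}+\frac T2 .
\]
Take expectations, apply Jensen's inequality, divide by $T$ and pass to the limit.
\end{proof}

Consider the convex program, with one variable $\lambda_{mk}$ per demand and $u_{nk}\in[0,1]$,
\begin{equation}\label{eq:convex}
\Phi=\min\sum_{m,k}w_{mk}\Big(\frac12+\frac1{2\lambda_{mk}}\Big)\quad\text{s.t.}\quad
0<\lambda_{mk}\le\min\Big\{1,\sum_{n\in\cN_m}u_{nk}\Big\},\quad\sum_k\lambda_{mk}\le B_m,\quad\sum_ku_{nk}\le R_n .
\end{equation}

\begin{theorem}\label{thm:dynamic}
On every network, $\Phi\le J^*\le2\Phi$. The cost $2\Phi$ is attained by a decentralized policy whose nodes share a random sequence drawn in advance.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:rate} and \eqref{eq:limits}.

Let $(\lambda,u)$ solve \eqref{eq:convex}, and let the nodes share independent Bernoulli variables $\xi_{nk}(t)$ with means $u_{nk}$. An eRRH that has a request commands exactly when $\xi_{nk}(t)=1$. For a demand $(m,k)$, some $n\in\cN_m$ has $\xi_{nk}(t)=1$ with probability at least $1-e^{-\lambda_{mk}}\ge\lambda_{mk}/(1+\lambda_{mk})$. On this event the CU may request from the first such eRRH. It uses an independent coin to make its overall request probability exactly $\lambda_{mk}/(1+\lambda_{mk})$. The budgets hold, and every request returns a new packet. Hence the average age is $1+1/\lambda_{mk}$.
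\end{proof}

By the law of large numbers, almost every realization of this policy obeys the budgets and has the same cost. A deterministic schedule driven by the slot index therefore attains $2\Phi$ as well.

\section{The Price of Stationarity}\label{sec:price}

Write $\ell=\ln\Delta/\ln\ln\Delta$. All $o(\cdot)$ terms refer to $\Delta\to\infty$ and are uniform over networks.

\subsection{Upper Bounds on $\JO$ and $\JN$}

We first convert command rates into bounds on the age.

\begin{lemma}\label{lem:poll}
Fix stationary requests. Suppose that CU $m$ requests CP $k$ from each eRRH of a nonempty set $\cA$ with probability at least $b>0$.
\begin{itemize}
\item[(i)] Given targets $V_{nk}\ge0$, let $r_{nk}=\min\{1,V_{nk}/\zeta_{nk}\}$ whenever $\zeta_{nk}>0$. Then eRRH $n$ commands CP $k$ at rate at most $V_{nk}$, and the average age of $(m,k)$ is at most $1/\sum_{n\in\cA}V_{nk}+1/b+1$.
\item[(ii)] Give each pair $(n,k)$ a deterministic set of \emph{release slots}. Let eRRH $n$ command CP $k$ whenever it has a request for it and a release has occurred after its previous such command (if any), the current slot included. Then commands never outnumber releases, and the average age of $(m,k)$ is at most $\omega+1/b$. Here $\omega$ is the upper limit of the average over $s$ of the distance from $s$ to the first release for CP $k$ in $\cA$ at or after $s$.
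\end{itemize}
\end{lemma}

The next lemma concentrates the commands for all CUs simultaneously.

\begin{lemma}\label{lem:backup}
Let $u_{nk}\ge0$ satisfy $\sum_ku_{nk}\le R_n$. There are random numbers $V_{nk}^0\ge0$ that always satisfy $\sum_kV^0_{nk}\le R_n$ and such that, whenever $U_{mk}=\sum_{n\in\cN_m}u_{nk}>0$,
\[
\E\Big[\frac1{\max_{n\in\cN_m}V^0_{nk}}\Big]\le1+\frac{2\ln(1+\Delta)}{U_{mk}} .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}.

\begin{theorem}\label{thm:explicit}
On every network with all $R_n\ge1$, we have $\JO\le(2+4\ln(1+\Delta))\Phi$. If moreover $\cN_m=[N]$ for all $m$, then $\JO\le6\Phi$.
\end{theorem}
\begin{proof}
Let $(\lambda,u)$ solve \eqref{eq:convex}, and use the targets $V^0$. Each demand sends requests with probability $\lambda_{mk}$ to an eRRH of $\cN_m$ with the largest target. By Lemmas~\ref{lem:poll}(i) and~\ref{lem:backup}, its expected average age is at most $2+(1+2\ln(1+\Delta))/\lambda_{mk}$. Some realization of $V^0$ therefore gives the first bound.

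Under full coverage, place intervals of lengths $\min\{1,\sum_nu_{nk}\}$, $k\in[K]$, end to end. Cut the line into consecutive pieces of lengths $R_1,\dots,R_N$, and let $V_{nk}$ be the overlap of interval $k$ with piece $n$. Since $R_n\ge1$, each CP has a positive target at no more than two eRRHs. Split the probability $\lambda_{mk}$ evenly between them. Lemma~\ref{lem:poll}(i) bounds the average age by $3/\lambda_{mk}+1$.
\end{proof}

\begin{proposition}\label{prop:upper}
On every network with all $R_n\ge1$, we have $\JN\le(1+o(1))\ell J^*$ and $\JO\le(2+o(1))\ell J^*$.
\end{proposition}
\begin{proof}
We outline the argument and give it in full in Appendix~\ref{app:upper}. Take any policy. For each CP and each length $W$ in a geometric sequence of ratio $(\ln\Delta)^{1-o(1)}$, record the commands in a random window of $W$ slots. The eRRHs replay all these recordings cyclically. Each eRRH needs only about $\ell$ lengths per CP, so slowing the replay by a factor of about $\ell$ restores its budget. Each demand follows one recording. This recording is long enough to be representative, and short enough that the CU can poll the eRRHs it needs from it in negligible time. Replacing the replay by independent coins costs at most a further factor $2$.
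\end{proof}

\subsection{Lower Bounds on $\JO$ and $\JN$}

Fix an NSR policy of finite cost. The next lemma limits what an eRRH can gain by waiting for simultaneous requests.

\begin{lemma}\label{lem:simul}
For each $(n,k)$ there are numbers $0\le\hat y_{mk}^{(n)}\le y_{mk}^{(n)}$ such that
\[
\sum_m\hat y_{mk}^{(n)}\le2u_{nk},\qquad y_{mk}^{(n)}\le\hat y_{mk}^{(n)}+3b_{mk}^{(n)}\sqrt{u_{nk}} .
\]
\end{lemma}
\begin{proof}
Drop the indices $n,k$. We may assume $u>0$. Put $\hat y_m=y_m$ if $y_m>3b_m\sqrt u$, and $\hat y_m=0$ otherwise. Suppose that $\sum_m\hat y_m>2u$. Since each $y_m\le u$, some set $\mathcal M$ of CUs with $\hat y_m>0$ satisfies $2u<\sum_{\mathcal M}y_m\le3u$. It follows that $\sum_{\mathcal M}b_m\le\sqrt u$.

Let $X$ count the requests from $\mathcal M$ in a slot. Then $\gamma X\le\gamma+X(X-1)/2$, and independence gives $\E[X(X-1)]\le(\sum_{\mathcal M}b_m)^2\le u$. Averaging over time yields $\sum_{\mathcal M}y_m\le3u/2$, a contradiction.
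\end{proof}

Fix a demand $(m,k)$. We say that eRRH $n$ \emph{hits} the window $[s,s+t)$ if a request of this demand to $n$ in the window returns a timestamp of at least $s$. The hit is \emph{direct} if the packet is commanded in the slot of the request, and \emph{cached} otherwise. Note that $h_{mk}(s+t)\le t$ exactly when some eRRH hits the window.

The \emph{frequency} of a family of events indexed by $s$ is the upper limit, along our horizons, of the average of their probabilities. Let $F(t)$ be the frequency of $\{h_{mk}(s)\le t\}$. It is also the frequency with which windows of length $t$ are hit, and
\begin{equation}\label{eq:tail}
H_{mk}\ge\sum_{t\ge0}(1-F(t)),\qquad F(t)\ge1-H_{mk}/t\quad(t\ge1).
\end{equation}

\begin{lemma}\label{lem:hit}
For windows of length $t$, the direct hits of eRRH $n$ have frequency at most $ty_{mk}^{(n)}$. Its cached hits have frequency at most $t^2b_{mk}^{(n)}u_{nk}$. Its hits of either kind have frequency at most $\min\{1,tu_{nk},tb_{mk}^{(n)}\}$.
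\end{lemma}
\begin{proof}
A hit needs a command in a slot $s_1$ and a request in a slot $s_2\ge s_1$, both in the window. It is direct if $s_1=s_2$. If $s_1<s_2$, the request is independent of the command. The three claims follow from union bounds over the slots.
\end{proof}

We now define the network $\mathcal G_L$. Let $N=K=2^L$, index the eRRHs and the CPs by the residues modulo $N$, and let $R_n=1$. For each $P\in\{1,2,4,\dots,N\}$ and each residue $c$ modulo $P$, there is one CU $m$ with
\[
P_m=P,\qquad\cN_m=\{n:n\equiv c\ (\mathrm{mod}\ P)\},\qquad B_m=N/P,\qquad w_{mk}=\frac1{(L+1)NP^2}.
\]
The coverage sets of these $2N-1$ CUs form a binary hierarchy.

Suppose that in slot $t$ each CU requests CP $n+t$ from every $n\in\cN_m$, and that eRRH $n$ commands this CP. This schedule meets the budgets in every slot. It gives CU $m$ a new packet of each CP once every $P_m$ slots. Hence
\begin{equation}\label{eq:periodic}
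J^*\le\frac1{L+1}\sum_P\frac{P+1}{2P}\le\frac12+\frac1{L+1}.
\end{equation}

\begin{proposition}\label{prop:lower}
On $\mathcal G_L$, as $L\to\infty$, we have $\JN\ge(\frac12-o(1))L/\log_2L$ and $\JO\ge(1-o(1))L/\log_2L$.
\end{proposition}
\begin{proof}
The details are in Appendix~\ref{app:lower}, and the idea is as follows. A CU with parameter $P$ is rarely covered by an eRRH whose command rate is much larger than $1/(LP)$. It cannot poll often enough to use eRRHs whose rates are much smaller than $1/(L^2P)$. So each command rate is useful to only about $\log_2L$ of the $L+1$ levels of CUs.
\end{proof}

\subsection{The Exact Price}

\begin{theorem}\label{thm:main}
Take suprema over all networks with $|\cN_m|\le\Delta$ for all $m$ and $R_n\ge1$ for all $n$, under the budgets \eqref{eq:budget}. As $\Delta\to\infty$,
\[
\sup\frac{\JO}{J^*}=(2+o(1))\frac{\ln\Delta}{\ln\ln\Delta},\qquad
\sup\frac{\JN}{J^*}=(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}.
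\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds. For $L=\lfloor\log_2\Delta\rfloor$ we have $L/\log_2L=(1+o(1))\ell$. Proposition~\ref{prop:lower} and \eqref{eq:periodic} then give the lower bounds.
\end{proof}

We draw three conclusions.
\begin{itemize}
\item[(i)] The loss does not depend on a centralized benchmark, because the schedule in \eqref{eq:periodic} is periodic and needs only the slot index.
\item[(ii)] No design of the eRRHs can remove the loss. The lower bound for NSR policies uses only that commands are independent of later requests, so it holds even if the eRRHs pool all their information.
\item[(iii)] On $\mathcal G_L$ the ratio $\JO/\JN$ tends to $2$. History and a clock allow the eRRHs to space their commands evenly, and to first order this is all they gain.
\end{itemize}

\begin{remark}
Some lower bound on $R_n$ is necessary. Take $K=1$, $M=N$, full coverage, $B_m=1$, $R_n=1/N$ and $w_{m1}=1/N$. If all CUs visit the eRRHs together in turn, the age is $1$. For an NSR policy, Lemmas~\ref{lem:simul} and~\ref{lem:hit} bound the mean of $F(t)$ over the CUs by $2t/N+3t/\sqrt N+t^2/N$. This is below $1/2$ for $t\le\sqrt N/12$, so $\JN\ge\sqrt N/24$.
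\end{remark}

\section{Near-Optimal OSR and NSR Policies}\label{sec:lp}

We now turn from the worst case to a given network. Let $J_0=\sum_{m,k}w_{mk}(K+K/B_m+2)$. Lemma~\ref{lem:poll}(i), with all targets equal to $1/K$, one eRRH per demand and $b=\min\{1,B_m/K\}$, shows that $\JO<J_0$. Let $w_{\min}$ be the least positive weight, and let $D$ be the least power of two with $D\ge2J_0/w_{\min}$. Then $D\ge K$. Put $\cD=\{1,2,4,\dots,D\}$.

The program has three kinds of nonnegative variables, indexed by $\tau,p\in\cD$. The variable $z_{mk}(\tau)$ represents a demand aiming at age $\tau$. The variable $q_{nk}(p)$ represents eRRH $n$ commanding CP $k$ at rate $1/p$. For $n\in\cN_m$, the variable $a_{mk}(n,p,\tau)$ represents the demand polling that copy at rate $1/\tau$. Define
\begin{equation}\label{eq:lp}
\begin{aligned}
\Psi=\min\ &\sum_{m,k}w_{mk}\sum_\tau\tau z_{mk}(\tau)\\
\text{s.t. }&\sum_\tau z_{mk}(\tau)=1,\qquad\sum_{n,p}a_{mk}(n,p,\tau)\min\{1,\tau/p\}\ge\frac{z_{mk}(\tau)}{200},\\
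&\sum_\tau a_{mk}(n,p,\tau)\le q_{nk}(p)\le1,\qquad\sum_{k,p}\frac{q_{nk}(p)}p\le R_n,\\
&\bar x_{mk}:=\sum_{n,p,\tau}\frac{a_{mk}(n,p,\tau)}\tau\le1,\qquad\sum_k\bar x_{mk}\le B_m .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lp}
There is an absolute constant $c_0$ such that every network with all $R_n\ge1$ satisfies
\[
\Psi/4\le\JN\le\JO\le c_0\Psi .
\]
For rational data, a randomized algorithm finds in expected polynomial time an OSR policy whose expected cost is at most $4c_0\JN$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:simul} and~\ref{lem:hit} turn any good NSR policy into a feasible point of \eqref{eq:lp}. In the other direction, we round a solution in independent rounds and give round $i$ the fraction $1/(i(i+1))$ of each command budget. Each demand uses the first round that serves it well. See Appendix~\ref{app:lp}.
\end{proof}

\section{Conclusions and Future Research}\label{sec:end}

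We compared stationary requesting with unrestricted policies in heterogeneous F-RANs, under long-run budgets that allow each eRRH at least one command per slot. The worst-case loss is asymptotically $\ln\Delta/\ln\ln\Delta$, and twice that if the eRRHs are oblivious. On any such network, history at the eRRHs gains at most a constant factor. Coordinating the requests with the commands can gain an unbounded factor.

Three problems remain open. The first is the exact value of $\sup\JO/\JN$, which we have shown to be finite and at least $2$. The second is the price of stationarity for moderate $\Delta$, since the $o(1)$ terms in Theorem~\ref{thm:main} decay very slowly. The third is its dependence on $\min_nR_n$ when the command budgets are small.

\appendices

\section{Proofs of Lemmas~\ref{lem:poll} and~\ref{lem:backup}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
The claims about the number of commands are immediate. Let $t'$ be the first slot in which a request of $(m,k)$ returns a timestamp of at least $s$, and put $d(s)=t'-s+1$. Then $h_{mk}(t)$ is the number of $s\in[0,t]$ with $d(s)>t-s$. Consequently $\sum_{t<T}h_{mk}(t)\le\sum_{s<T}d(s)$, and it suffices to bound $\E[d(s)]$.

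For (ii), let $\sigma\ge s$ be the first release in $\cA$, say at eRRH $n$. The first request of the demand to $n$ at or after $\sigma$ returns a timestamp of at least $\sigma$. Thus $\E[d(s)]\le\sigma-s+1/b$.

For (i), if $r_{nk}=1$ for some $n\in\cA$, then $\E[d(s)]\le1/b$. Otherwise each $n\in\cA$ commands with probability exactly $V_{nk}$, and different slots are independent. For $n\ne n'$, neither eRRH has a request with probability
\[
\prod_{m'}\big(1-b_{m'k}^{(n)}-b_{m'k}^{(n')}\big)\le(1-\zeta_{nk})(1-\zeta_{n'k}).
\]
So their commands have nonpositive covariance. Let $X$ count the commands for CP $k$ in $\cA$ in one slot, and let $V=\sum_{n\in\cA}V_{nk}$, which we may assume positive. Then $\E[X]=V$ and $\E[X^2]\le V+V^2$, whence $\Pr(X>0)\ge V/(1+V)$. The first slot $\sigma\ge s$ with a command in $\cA$ therefore satisfies $\E[\sigma-s]\le1/V$. The next request to an eRRH that commanded in slot $\sigma$ comes at most $1/b$ slots later in expectation. Hence $\E[d(s)]\le1/V+1/b+1$.
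\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backup}]
Let $\theta_{nk}$ be independent exponential variables of mean $1$. Put
\[
v_{nk}=\frac{u_{nk}}{\theta_{nk}+1/\Delta},\qquad V^0_{nk}=\frac{R_nv_{nk}}{\sum_{k'}v_{nk'}},
\]
with $0/0=0$. Since $\theta_{nk}$ stochastically dominates a uniform variable on $[0,1]$, we have $\E[v_{nk}]\le u_{nk}\ln(1+\Delta)$.

Let $n^*$ minimize $\theta_{nk}/u_{nk}$ over the $n\in\cN_m$ with $u_{nk}>0$. The minimum has mean $1/U_{mk}$, and $\Pr(n^*=n)=u_{nk}/U_{mk}$. Therefore
\[
\E[1/v_{n^*k}]\le\frac1{U_{mk}}+\frac{|\cN_m|}{\Delta U_{mk}}\le\frac2{U_{mk}} .
\]
Also,
\[
\frac1{V^0_{n^*k}}=\frac1{R_{n^*}}+\frac1{v_{n^*k}}\cdot\frac{\sum_{k'\ne k}v_{n^*k'}}{R_{n^*}} .
\]
Given $(\theta_{nk})_n$, the last fraction has mean at most $\ln(1+\Delta)$. The claim follows because $R_{n^*}\ge1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

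Fix a policy $\pi$ of finite cost, with limits as in \eqref{eq:limits}. Put
\[
\Lambda=\ln\Delta,\quad\eps=(\ln\Lambda)^{-2},\quad Q=\lfloor\eps^9\Lambda\rfloor,\quad
S_0=1+\frac{\ln(\Delta\Lambda^2/\eps^2)}{\ln Q},\quad S=\Big\lceil\frac{S_0}{1-3\eps}\Big\rceil .
\]
Then $S=(1+o(1))\ell$. We take $\Delta$ so large that $Q\ge2$ and $\eps<1/3$. In particular $\eps^5\Lambda\ge1$ and $S\ge\ell\ge\eps\Lambda\ge1/\eps$.

\noindent{\bf Step 1} (Recordings). For every CP $k$ and integer $W\ge1$, we construct random sets $\cE_n^{kW}\subseteq\{0,\dots,W-1\}$, $n\in[N]$, with two properties. The first is
\begin{equation}\label{eq:count}
\E\big[|\cE_n^{kW}|\big]=u_{nk}W .
\end{equation}
For the second, take any demand $(m,k)$, let $\cE=\bigcup_{n\in\cN_m}\cE_n^{kW}$, and put $\hat h(i)=i-\max(\{-1\}\cup(\cE\cap[0,i)))$. Then
\begin{equation}\label{eq:hhat}
\E[\hat h(i)]\le H_{mk}\qquad(0\le i\le W).
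\end{equation}

To obtain these sets, run $\pi$, choose an integer $s$ uniformly from $[0,T-W)$, and let $\cE_n^{kW}=\{0\le i<W:\gamma_{nk}(s+i)=1\}$. Then $\hat h(i)\le h_{mk}(s+i)$. So \eqref{eq:count} and \eqref{eq:hhat} hold up to errors that vanish along our horizons. The family $(\cE_n^{kW})_n$ has finitely many possible values. Its law therefore converges along a subsequence, and the limit law has both properties.

Draw one such family, called a \emph{recording}, for each $k$ and each power $W$ of $Q$, independently. Draw $V^0$ from Lemma~\ref{lem:backup}, independently of the recordings.

\noindent{\bf Step 2} (The eRRHs). Call $(n,k,W)$ \emph{eligible} if $\eps^2/\Delta\le u_{nk}W\le\Lambda^2$. For given $(n,k)$, at most $S_0$ powers of $Q$ are eligible. Put
\[
Z_n=\sum_{(k,W):\,(n,k,W)\text{ eligible}}\frac{|\cE_n^{kW}|}{SW}.
\]
The terms are independent and lie in $[0,1/S]$. By \eqref{eq:count}, $\E[Z_n]\le S_0R_n/S\le(1-3\eps)R_n$.

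Call eRRH $n$ \emph{overloaded} if $Z_n>(1-\eps)R_n$. Condition on any one recording. Its term is at most $1/S\le\eps R_n$. The sum of the other terms has mean at most $(1-3\eps)R_n$ and variance at most $R_n/S$. By Chebyshev's inequality,
\begin{equation}\label{eq:overload}
\Pr(n\text{ is overloaded}\mid\text{one recording})\le\frac1{S\eps^2}\le\frac1{\eps^3\Lambda}.
\end{equation}

In the NSR policy, the pair $(n,k)$ follows Lemma~\ref{lem:poll}(ii) with two kinds of release slots.
\begin{itemize}
\item If $V^0_{nk}>0$, there are backup releases at the multiples of $\lceil1/(\eps V^0_{nk})\rceil$.
\item If $n$ is not overloaded, then for each eligible $W$ there are releases at $S(e+jW)$, for all $e\in\cE_n^{kW}$ and $j\ge0$.
\end{itemize}
The OSR policy follows Lemma~\ref{lem:poll}(i) with the targets
\[
V_{nk}=\eps V^0_{nk}+\mathbf 1\{n\text{ is not overloaded}\}\sum_{W\text{ eligible}}\frac{|\cE_n^{kW}|}{SW}.
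\]
In every realization, both policies obey the command budgets.

\noindent{\bf Step 3} (The CUs). Only demands send requests. Fix a demand $(m,k)$ and write $H=H_{mk}$. It requests with total probability $1/(2H)$, split evenly over a set $\cA$ defined below. By Lemma~\ref{lem:rate}, $1/(2H)\le\min\{x_{mk},U_{mk}\}$. In particular, the request budgets hold.

Let $W$ be the least power of $Q$ with $W\ge H/\eps^3$, so that $W\le\eps^6\Lambda H$. Let $\cE$ and $\hat h$ be as in Step~1. Divide $\{0,\dots,W-1\}$ into consecutive blocks of length $\lceil\eps H\rceil$, the last possibly shorter. Let $\cE'$ consist of the last point of $\cE$ in each block that meets $\cE$. Then
\begin{equation}\label{eq:thin}
|\cE'|\le\frac W{\eps H}+1\le2\eps^5\Lambda .
\end{equation}
For $e\in\cE'$, let $n(e)$ be the first eRRH of $\cN_m$ with $e\in\cE_{n(e)}^{kW}$.

Call the demand \emph{rich} if $u_{nk}W>\Lambda^2$ for some $n\in\cN_m$. This property is not random. A demand that is not rich \emph{succeeds} if the following three conditions hold.
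\begin{itemize}
\item[(a)] $\cE$ meets $[0,\lfloor\eps W\rfloor)$.
\item[(b)] $(n,k,W)$ is eligible for every $n\in\cN_m$ with $\cE_n^{kW}\neq\emptyset$.
\item[(c)] No eRRH $n(e)$, $e\in\cE'$, is overloaded.
\end{itemize}
If (a) fails, then $\hat h(\lfloor\eps W\rfloor)>\eps W$. By \eqref{eq:hhat}, this has probability at most $H/(\eps W)\le\eps^2$. By \eqref{eq:count}, (b) fails with probability at most $\Delta\cdot\eps^2/\Delta=\eps^2$. By \eqref{eq:overload} and \eqref{eq:thin}, (c) fails with probability at most $2\eps^2$. So the demand fails with probability at most $4\eps^2$.

A successful demand uses $\cA=\{n(e):e\in\cE'\}$. A rich or failed demand uses a single eRRH of $\cN_m$ that maximizes $V^0_{nk}$. In every case, the terms $1/b+1$ in Lemma~\ref{lem:poll} total at most $4\eps^5\Lambda H+1=o(\ell)H$. It remains to bound the waiting term, which is $\omega$ for the NSR policy and $1/\sum_{\cA}V_{nk}$ for the OSR policy.

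\noindent{\bf Step 4} (Rich and failed demands). In both policies the waiting term is at most $1/(\eps\max_{\cN_m}V^0_{nk})$. A rich demand has $U_{mk}>\Lambda^2/W\ge\Lambda/H$. Lemma~\ref{lem:backup} then bounds the expected waiting term by $O(H/\eps)=o(\ell)H$.

For any other demand, failure is independent of $V^0$, and $U_{mk}\ge1/(2H)$. Failure therefore contributes at most
\[
4\eps^2\cdot\frac{1+4H\ln(1+\Delta)}{\eps}=O(\eps\Lambda H)=o(\ell)H
\]
to the expectation.

\noindent{\bf Step 5} (Successful demands). For a nonempty finite set $\mathcal F$ on a circle of length $W$, let $\Omega(\mathcal F)$ be the mean forward distance from a uniform real point to $\mathcal F$. If the cyclic gaps of $\mathcal F$ are $g_j$, then
\begin{equation}\label{eq:omega}
\Omega(\mathcal F)=\frac{\sum_jg_j^2}{2W}\ge\frac W{2|\mathcal F|}.
\end{equation}
On success, the releases in $\cA$ include all slots $S(e+jW)$ with $e\in\cE'$. The targets in $\cA$ sum to at least $|\cE'|/(SW)$. By \eqref{eq:omega},
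\begin{equation}\label{eq:wait}
\omega\le S\,\Omega(\cE'),\qquad\frac1{\sum_{n\in\cA}V_{nk}}\le2S\,\Omega(\cE').
\end{equation}

Each point of $\cE$ is followed within distance $\eps H$ by a point of $\cE'$, so $\Omega(\cE')\le\Omega(\cE)+\eps H$. Put $g_-=1+\min\cE$ and $g_+=W-1-\max\cE$. The gap of $\cE$ that wraps around the circle has length $g_-+g_+$. The sequence $\hat h(0),\dots,\hat h(W-1)$ consists of runs $1,2,3,\dots$ whose lengths are $g_-$, the other gaps of $\cE$, and $g_+$. Hence
\[
\Omega(\cE)\le\frac1W\sum_{i<W}\hat h(i)+\frac{g_-g_+}W\le\frac1W\sum_{i<W}\hat h(i)+\eps\,\hat h(W),
\]
where we used $g_+\le\hat h(W)$ and, by (a), $g_-\le\eps W$. By \eqref{eq:hhat},
\[
\E\big[\Omega(\cE')\mathbf 1\{\text{success}\}\big]\le(1+2\eps)H .
\]

Combine this with \eqref{eq:wait} and Steps~3 and~4. The expected average age of each demand is at most $(1+o(1))\ell H_{mk}$ under the NSR policy, and at most $(2+o(1))\ell H_{mk}$ under the OSR policy. Sum with the weights and use \eqref{eq:limits}. For each of the two policies, fix a realization of the recordings and of $V^0$ whose cost is at most the mean. This is a policy of the required class, with no common randomness. Letting $J(\pi)$ approach $J^*$ completes the proof. \qed

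\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix an NSR policy of finite cost on $\mathcal G_L$, with $L$ large. Put $C=(\ln L)^2$ and $\eta=\sqrt{\ln L}$. Let $\nu$ be the probability measure on demands given by $\nu(m,k)=1/((L+1)NP_m)$. Then
\[
J\ge\sum_{m,k}\nu(m,k)\frac{H_{mk}}{P_m}.
\]
We use two facts repeatedly: $\sum_{n,k}u_{nk}\le N$, and for each $P$ every eRRH covers exactly one CU with parameter $P$.

\noindent{\bf Step 1} (Typical demands). Consider a demand $(m,k)$ with $P=P_m$. Call $n\in\cN_m$ \emph{high} if $u_{nk}>C/(LP)$, \emph{low} if $u_{nk}<1/(C^2L^2P)$, and \emph{middle} otherwise. Call the demand \emph{typical} if $x_{mk}\le C/P$ and it has no high eRRH.

Since $\sum_kx_{mk}\le N/P$, the first condition fails on a set of measure at most $1/C$. The second fails on a set of measure at most
\[
\frac1{(L+1)N}\sum_{n,k}\ \sum_{P:\,Pu_{nk}>C/L}\frac1P\le\frac1{(L+1)N}\sum_{n,k}\frac{2Lu_{nk}}C\le\frac2C .
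\]
So the typical demands have measure at least $1-3/C$.

\noindent{\bf Step 2} (The useful rate is small). For a typical demand, define
\[
\varphi_{mk}=P\Big(\sum_{n\text{ middle}}u_{nk}+\sum_{n\text{ low}}y_{mk}^{(n)}\Big)+\frac\eta L .
\]
By Lemma~\ref{lem:simul},
\[
P\sum_{n\text{ low}}y_{mk}^{(n)}\le P\sum_n\hat y_{mk}^{(n)}+\frac{3Px_{mk}}{CL\sqrt P}\le P\sum_n\hat y_{mk}^{(n)}+\frac3L .
\]
A given pair $(n,k)$ is middle only when $P$ lies in an interval whose endpoints have ratio $C^3L$. This leaves at most $1+\log_2(C^3L)$ values of $P$. Moreover $\nu(m,k)P_m=1/((L+1)N)$ and $\sum_{m,k,n}\hat y_{mk}^{(n)}\le2N$. Therefore
\begin{equation}\label{eq:phi}
\sum_{\text{typical}}\nu(m,k)\varphi_{mk}\le\frac{3+\log_2(C^3L)}{L+1}+\frac{3+\eta}L=(1+o(1))\frac{\log_2L}L .
\end{equation}

\noindent{\bf Step 3} (The age of a typical demand). Write $\varphi=\varphi_{mk}$, and take a window of length $t<LP$. By Lemma~\ref{lem:hit}, the cached hits of the low eRRHs have total frequency at most
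\[
\frac{t^2x_{mk}}{C^2L^2P}\le\frac1C .
\]
Any other hit requires a slot of the window in which a middle eRRH commands CP $k$, or in which a low eRRH commands it while this demand requests there. Such slots have frequency at most $\varphi/P$. Hence
\[
1-F(t)\ge(1-t\varphi/P)_+-1/C .
\]
Sum over $0\le t<LP$. Since $P/\varphi\le LP$, comparison with an integral and \eqref{eq:tail} give
\[
\frac{H_{mk}}P\ge\frac1{2\varphi}-\frac LC .
\]

Under an OSR policy, these events in different slots are independent and identically distributed. If $\varphi<P$, we thus have $1-F(t)\ge(1-\varphi/P)^t-1/C$. Summing the geometric series and using $L\varphi\ge\eta$ gives
\[
\frac{H_{mk}}P\ge\frac{1-e^{-\eta}}\varphi-\frac LC .
\]
If $\varphi\ge P$, the same inequality follows from $H_{mk}\ge1$.

\noindent{\bf Step 4} (Averaging). By the Cauchy--Schwarz inequality, Step~1 and \eqref{eq:phi},
\[
\sum_{\text{typical}}\frac{\nu(m,k)}{\varphi_{mk}}\ge\frac{(1-3/C)^2}{\sum_{\text{typical}}\nu(m,k)\varphi_{mk}}\ge(1-o(1))\frac L{\log_2L}.
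\]
Since $L/C=o(L/\log_2L)$ and $\eta\to\infty$, both bounds follow from Step~3. \qed

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

\noindent{\bf Step 1} (From a policy to the program). Take an NSR policy $\pi$ with $J(\pi)\le J_0$. For a demand $(m,k)$, let $\tau=\tau_{mk}$ be the least power of two with $\tau\ge2H_{mk}$. Then $\tau\in\cD$ and $\tau\le4H_{mk}$. By \eqref{eq:tail}, $F(\tau)\ge1/2$.

Write $b_n$, $u_n$ and $\hat y_n$ for $b_{mk}^{(n)}$, $u_{nk}$ and $\hat y_{mk}^{(n)}$. We have $3\sqrt{u_n}\le9\tau u_n+1/(4\tau)$. By Lemmas~\ref{lem:simul} and~\ref{lem:hit}, eRRH $n$ hits windows of length $\tau$ with frequency at most
\[
\min\Big\{1,\ \tau u_n,\ \tau b_n,\ \tau\hat y_n+10\tau^2b_nu_n+\frac{b_n}4\Big\}
\le\min\{1,\tau\hat y_n\}+10\min\{1,\tau b_n\}\min\{1,\tau u_n\}+\frac{b_n}4 .
\]
These frequencies sum to at least $1/2$, and $\sum_nb_n\le1$. Hence
\begin{equation}\label{eq:cover}
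\sum_{n\in\cN_m}\Big(\min\{1,\tau\hat y_n\}+\min\{1,\tau b_n\}\min\{1,\tau u_n\}\Big)\ge\frac1{40}.
\end{equation}

Let $p_{nk}$ be the largest $p\in\cD$ with $1/p\ge u_{nk}$, so that $1/p_{nk}\le2u_{nk}+1/D$. Set $z_{mk}(\tau)=1$ and
\[
a_{mk}(n,p,\tau)=\frac15\Big(\min\{1,\tau b_n\}\mathbf 1\{p=p_{nk}\}+\min\{1,\tau\hat y_n\}\mathbf 1\{p=\tau\}\Big).
\]
Set the remaining variables $z$ and $a$ to zero, and let $q_{nk}(p)=\max_ma_{mk}(n,p,\tau_{mk})\le1$, with an empty maximum equal to zero.

The covering constraint follows from \eqref{eq:cover}. The request constraints hold because $\hat y_n\le b_n$ gives $\bar x_{mk}\le\frac25x_{mk}$. By Lemma~\ref{lem:simul},
\[
\sum_{k,p}\frac{q_{nk}(p)}p\le\frac15\sum_k\Big(\frac1{p_{nk}}+\sum_m\hat y_{mk}^{(n)}\Big)\le\frac{4R_n+K/D}5\le R_n .
\]
So the point is feasible and $\Psi\le4J(\pi)$. Since $\JN<J_0$, we obtain $\Psi\le4\JN$.

\noindent{\bf Step 2} (Filtering). Take an optimal solution of \eqref{eq:lp}. For each demand, put
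\[
\bar\tau=2\sum_\tau\tau z_{mk}(\tau),\qquad\bar a(n,p)=\sum_{\tau\le\bar\tau}a_{mk}(n,p,\tau),\qquad\kappa(p)=\min\{1,\bar\tau/p\}.
\]
Markov's inequality gives $\sum_{\tau\le\bar\tau}z_{mk}(\tau)\ge1/2$, and so $\sum_{n,p}\bar a(n,p)\kappa(p)\ge\mu:=1/400$. Scale $\bar a$ down until equality holds. We still have
\[
\bar a(n,p)\le q_{nk}(p),\qquad\sum_{n,p}\bar a(n,p)\le\bar\tau\,\bar x_{mk}.
\]

\noindent{\bf Step 3} (Rounding). Perform independent rounds $i=1,2,\dots$. In each round, open every triple $(n,k,p)$ independently with probability $q_{nk}(p)$. Let $G_n$ be the sum of $1/p$ over the triples opened at eRRH $n$ in this round. Each open triple adds
\[
\frac{R_n}{i(i+1)\,p\,G_n}
\]
to the target $V_{nk}$. Since $\sum_i1/(i(i+1))=1$, the command budgets always hold.

In each round, demand $(m,k)$ selects each open triple $(n,k,p)$ with $n\in\cN_m$ independently with probability $\bar a(n,p)/q_{nk}(p)$. Let $Y$ be the sum of $\kappa(p)$ over its selected triples. Then $\E[Y]=\mu$ and $\E[Y^2]\le\mu+\mu^2$. Call the round \emph{good} for the demand if $Y\ge\mu/2$. By the Paley--Zygmund inequality, this happens with probability
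\[
\rho\ge\frac{\mu^2}{4(\mu+\mu^2)}\ge\frac\mu8 .
\]
Let $I$ be the first good round, and let $\cA$ be the set of eRRHs of the triples selected in that round. The demand splits the request probability $\bar x_{mk}$ evenly over $\cA$, and the eRRHs follow Lemma~\ref{lem:poll}(i). This defines an OSR policy that obeys all budgets.

\noindent{\bf Step 4} (The cost). In a given round, let $X$ be the sum of $\kappa(p)G_n/R_n$ over the selected triples. Conditioned on the selection of one triple at $n$, the mean of $G_n$ is at most $1+R_n\le2R_n$. Hence $\E[X]\le2\mu$.

In round $I$, the inequality $1/p\ge\kappa(p)/\bar\tau$ and the Cauchy--Schwarz inequality give
\[
\sum_{n\in\cA}V_{nk}\ge\frac1{I(I+1)\bar\tau}\sum_{\text{selected}}\frac{\kappa(p)R_n}{G_n}\ge\frac{Y^2}{I(I+1)\bar\tau X}\ge\frac{\mu^2}{4I(I+1)\bar\tau X}.
\]
Given $I$, round $I$ has the law of one round conditioned on being good. Thus
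\[
\E[X\mid I]\le\frac{2\mu}\rho,\qquad\E\big[|\cA|\big]\le\frac{\bar\tau\,\bar x_{mk}}\rho,\qquad\E[I(I+1)]=\frac2{\rho^2}.
\]
By Lemma~\ref{lem:poll}(i), the expected average age of the demand is at most
\[
\frac{16\bar\tau}{\mu\rho^3}+\frac{\bar\tau}\rho+1 .
\]
Since $\bar\tau\ge2$ and $\rho\ge\mu/8$, this is at most an absolute constant times $\bar\tau$. Summing with the weights gives an expected cost of at most $c_0\Psi$, and hence $\JO\le c_0\Psi$.

Finally, $|\cD|=1+\log_2D$ is polynomial in the input length, so \eqref{eq:lp} has polynomial size. The rounding may stop once every demand has had a good round, which takes $O(1+\ln(MK))$ rounds in expectation. \qed

\end{document}
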